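\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oD}{\overline{D}}
\newcommand{\oPi}{\overline{\Pi}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Proof of the Error Bound for Convex Optimization Learning of Euclidean Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

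\begin{abstract}
A Euclidean distance matrix of $n$ points in dimension $r$ can be estimated from $m$ noisy, uniformly sampled distances by a convex model of Ding and Qi. Their main theorem bounds the mean squared error by a multiple of $rn\log(n)/m$. Its proof rests on the subdifferential of the nuclear norm and on empirical process theory. In this paper, we replace both by one observation: a symmetric matrix with zero trace and few positive eigenvalues has a small nuclear norm. The only non-elementary tool left is the matrix Bernstein inequality. We also repair two points. First, the original proof uses an entrywise bound on the estimator that the model does not impose, and we show that none is needed. Second, the original statement overlooks the bias caused by squaring observations whose noise has variance $\eta^2$, and it is false when $\eta^4$ is much larger than the claimed bound. We prove it in the whole remaining range. If $\eta^2$ is subtracted from the squared observations, the claimed bound holds without that restriction.
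\end{abstract}

\section{Introduction}

This paper aims at a short and complete proof of the error bound of \citet{DQ14} for learning a Euclidean distance matrix (EDM) from partial and noisy data. The original argument follows the general theory of low-rank matrix completion. Our point is that the two hard steps of that theory become a few lines of linear algebra when both the target and the estimator are EDMs. Below we recall the result, review the techniques that bear on it, and then list what is new.

\subsection{Error Bounds in Distance Learning}

Motivated by semidefinite models in manifold learning, \citet{DQ14} proposed to fit the squared observations by least squares over the EDM cone. They added a trace penalty and a correction term built from an initial estimator. Their main result, the theorem in their Section~4, asserts a mean squared error of order $rn\log(n)/m$ with probability at least $1-2/n$. All our comments concern the arXiv text of June 2014. We have not compared it with the later journal version.

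A closely related result is the oracle inequality of \citet{ZWY14} for trace-penalized least squares when every squared distance is observed. With complete data there is no need to pass from the error on the sample to the error on all pairs. That passage, known as restricted strong convexity, is the main difficulty here.

\subsection{Proof Techniques in Low-Rank Matrix Completion}

Ding and Qi adapt the method of \citet{NW12}, \citet{Klopp14} and \citet{MPS16}. They first bound the nuclear norm of the error by its Frobenius norm. This step uses a tangent space decomposition, the directional derivative of the nuclear norm, and a penalty that dominates the noise. They then prove restricted strong convexity by Massart's concentration inequality, symmetrization, contraction, peeling, and a moment estimate for a matrix Rademacher sum. Peeling remains part of recent sharp analyses of matrix completion \citep{LW24}. We know of no other proof of their theorem.

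Several earlier ideas enter our argument. Positive semidefiniteness is known to be able to replace a nuclear norm penalty \citep{SLH15,KKD15}. The eigenvalue count behind Lemma~\ref{lem:edm}(a) is familiar for differences of density matrices; see \citet{CCC19} or the proof of Lemma~5 in \citet{Zhao26}. A spectral bound on the sampling graph was applied to the entrywise square of the error by \citet{HSS14}; see also \citet{BDH18}. The closest precedent for Proposition~\ref{prop:bounded} is the proof of Lemma~4.4 in \citet{CL17}, where a sampling deviation is bounded by a spectral norm times the nuclear norm of a Hadamard product. Up to its constant, Lemma~\ref{lem:edm}(b) also follows from the bound of \citet{Schur11} for positive semidefinite multipliers. Finally, the passage from cuts to distances is standard in the theory of metric embeddings \citep{LLR95}, and the device of applying the resulting inequality to a power of a function is taken from \citet{Mat97}.

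\subsection{Main Contributions}

\begin{itemize}
\item[(i)] \textbf{A simpler proof.}
One eigenvalue count yields two inequalities for EDMs (Lemma~\ref{lem:edm}). The first controls the nuclear norm of the error at \emph{every} feasible point, with no reference to optimality or to the penalty. The second controls the nuclear norm of the entrywise square of the error, with no further loss in $r$. Restricted strong convexity then follows from a single spectral norm (Proposition~\ref{prop:bounded}). None of the tools listed in the first paragraph of the previous subsection is used.

\item[(ii)] \textbf{No entrywise bound on the estimator.}
Appendix~C of \citet{DQ14} starts from the inequality $\|D^*-\oD\|_\infty\le 2b$, where $D^*$ is the estimator and $b$ bounds the entries of the true EDM $\oD$. The model has no constraint that enforces it. If the inequality is granted, our proof consists of Appendices \ref{app:edm}, \ref{app:spectral}, \ref{app:bounded} and \ref{app:main} alone. Appendices \ref{app:cuts} and \ref{app:rsc} remove the need for it by an elementary truncation.

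\item[(iii)] \textbf{The exact range of validity.}
Squaring the observations creates a bias $\eta^2$, so the theorem cannot hold as printed for all sample sizes. We prove the printed bound with an added term $\eta^4$ (Theorem~\ref{thm:main}), and we show that this term is present for every $\oD$ (Proposition~\ref{prop:bias}). Up to constants, the printed bound is therefore proved whenever it is true. Shifting the data by $\eta^2$ removes the added term.
\end{itemize}

\subsection{Organization and Notation}

Section~\ref{sec:background} collects what we need about EDMs and sampling. Section~\ref{sec:model} recalls the model and the claimed bound. The error bounds are stated in Section~\ref{sec:bounds}, and the bias is examined in Section~\ref{sec:bias}. Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
We write $\Sn$ for the real symmetric $n\times n$ matrices, $n\ge2$, with inner product $\langle A,B\rangle=\Tr(AB)$ and semidefinite order $\preceq$. The Frobenius, spectral, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. We often use $|\langle A,B\rangle|\le\|A\|_2\|B\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. The entrywise product is $\circ$, the coordinate vectors are $e_i$, the all-ones vector is $\one$, and $J:=I-\one\one^T/n$. The set of all pairs is $\Omega:=\{(i,j):1\le i<j\le n\}$.

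\section{Background}\label{sec:background}

We first state the two inequalities on which the paper rests, and then fix the sampling model.

\subsection{Euclidean Distance Matrices}

A matrix $D\in\Sn$ is an EDM if $D_{ij}=\|p_i-p_j\|^2$ for some points $p_1,\dots,p_n$ of a Euclidean space. The least possible dimension of that space is the embedding dimension, and it equals the rank of $JDJ$. Expanding the squares gives
\begin{equation}\label{eq:negtype}
x^TDx=-2\Big\|\sum_i x_ip_i\Big\|^2\le0\qquad\text{whenever }\one^Tx=0 .
\end{equation}
The EDMs are exactly the matrices with zero diagonal and $-JDJ\succeq0$ \citep{Sch35}, so they form a closed convex cone.

\begin{lemma}\label{lem:edm}
Let $D\in\Sn$ be an EDM of any embedding dimension.
\begin{itemize}
\item[(a)] If $\oD$ is an EDM of embedding dimension $r\ge0$, then $\|D-\oD\|_*\le2\sqrt{r+1}\,\|D-\oD\|$.
\item[(b)] For every $A\in\Sn$, we have $\|D\circ A\|_*\le2\|D\|_\infty\|A\|_*$.
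\end{itemize}
\end{lemma}

\subsection{The Uniform Sampling Rule}

From now on, $\oD$ is the unknown EDM and $r\ge1$ is its embedding dimension. The pairs $(i_l,j_l)$, $l=1,\dots,m$, are drawn independently and uniformly from $\Omega$, and we observe
\[
y_l=\sqrt{\oD_{i_lj_l}}+\eta\,\xi_l .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The $\xi_l$ are i.i.d.\ and independent of the pairs. They satisfy $\E\xi_l=0$, $\E\xi_l^2=1$ and $\Prob(|\xi_l|\ge t)\le K_1\exp(-t^2/K_2)$ for all $t>0$. Moreover,
\[
\|\oD\|_\infty\le b,\qquad 0<\eta\le\sqrt b,\qquad m>C_1n\log(2n),
\]
where $C_1>1$ is an arbitrary constant.
\end{assumption}

These are the hypotheses of \citet{DQ14}, except that they require $\eta<\omega:=\max_l\sqrt{\oD_{i_lj_l}}$. This implies our condition on $\eta$, because $\omega\le\sqrt b$. We abbreviate
\[
\eps:=\sqrt{n\log(2n)/m}<1 .
\]
The averages of an array $(a_{ij})$ over all pairs and over the sample are denoted by
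\[
\mu[a_{ij}]:=\frac1{|\Omega|}\sum_{i<j}a_{ij},\qquad
\hmu[a_{ij}]:=\frac1m\sum_{l=1}^m a_{i_lj_l}.
\]

\section{The Convex Optimization Model}\label{sec:model}

We recall the model and its claimed accuracy, and then isolate the two random matrices that govern it.

\subsection{Model Description}

Let $\oPi$ be the orthogonal projection onto the range of $J\oD J$. Let $\tPi$ be any orthogonal projection of rank $r$, possibly depending on the data. Ding and Qi obtain it from the leading eigenvectors of an initial estimator. For $\rho_1,\rho_2\ge0$ and $\tau\in\R$, consider
\begin{equation}\label{eq:model}
\begin{array}{rl}
\min & \displaystyle F_\tau(D):=\frac1{2m}\sum_{l=1}^m\big(y_l^2-\tau-D_{i_lj_l}\big)^2+\rho_1\langle I-\rho_2\tPi,\,-JDJ\rangle\\[2ex]
\text{s.t.} & D\text{ is an EDM}.
\end{array}
\end{equation}
The model of \citet{DQ14} is the case $\tau=0$. Given $\kappa>1$ and a constant $C_3>0$, they choose
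\begin{equation}\label{eq:rho}
\rho_1=\kappa\eta\omega C_3\sqrt{\frac{\log(2n)}{mn}}=\frac{C_3\kappa\eta\omega\eps}{n}.
\end{equation}
Put $\alpha:=\|\oPi-\rho_2\tPi\|/\sqrt{2r}$ and
\[
\B:=\Big((\kappa\alpha+2)^2\eta^2\omega^2+\frac{\kappa^2}{(\kappa-1)^2}(\alpha+2)^2b^2\Big)\frac{r|\Omega|\log(2n)}{nm}.
\]
Their theorem claims that, with probability at least $1-2/n$, the optimal solution $D^*$ satisfies
\begin{equation}\label{eq:claim}
\frac{\|D^*-\oD\|^2}{|\Omega|}\le C_4\,\B,
\end{equation}
where $C_4$ does not depend on $n$, $r$ or $m$. Since $|\Omega|\ge n^2/4$, we have
\begin{equation}\label{eq:Blower}
\B\ge\big(b^2+\tfrac14\kappa^2\alpha^2\eta^2\omega^2\big)\,r\eps^2 .
\end{equation}

\subsection{Model Interpretation}

Each squared observation splits into a signal, a bias and a noise term:
\begin{equation}\label{eq:split}
y_l^2=\oD_{i_lj_l}+\eta^2+w_l,\qquad
w_l:=2\eta\sqrt{\oD_{i_lj_l}}\,\xi_l+\eta^2(\xi_l^2-1).
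\end{equation}
Given the pairs, $w_l$ has mean zero. We encode the $l$-th pair by the rank-one orthogonal projection $Q_l:=\frac12(e_{i_l}+e_{j_l})(e_{i_l}+e_{j_l})^T$, and we set
\[
W:=\frac1m\sum_{l=1}^m(Q_l-\E Q_l),\qquad Z:=\frac1m\sum_{l=1}^m w_lQ_l .
\]
If $A\in\Sn$ has zero diagonal, then $\langle Q_l,A\rangle=A_{i_lj_l}$, and so
\begin{equation}\label{eq:WZ}
\hmu[A_{ij}]-\mu[A_{ij}]=\langle W,A\rangle,\qquad
\frac1m\sum_{l=1}^m w_lA_{i_lj_l}=\langle Z,A\rangle .
\end{equation}
Thus $W$ measures the effect of sampling, and $Z$ measures that of the centered noise.

\section{Error Bounds Under Uniform Sampling}\label{sec:bounds}

For an EDM $D$, we write
\[
\Delta:=D-\oD,\qquad \delta:=\mu[\Delta_{ij}^2]^{1/2},\qquad \hd:=\hmu[\Delta_{ij}^2]^{1/2}.
\]
Then $\|\Delta\|^2/|\Omega|=2\delta^2$ and $\|\Delta\|\le n\delta$. Since $r\ge1$, Lemma~\ref{lem:edm}(a) gives
\begin{equation}\label{eq:cone}
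\|\Delta\|_*\le3\sqrt r\,n\delta .
\end{equation}
The matrices $W$ and $Z$ are handled by a routine use of the Bernstein inequality.

\begin{lemma}\label{lem:spectral}
Let $K:=4(1+K_1)(1+K_2)$. With probability at least $1-1/n$,
\begin{equation}\label{eq:spectral}
\|W\|_2\le6\eps/n\qquad\text{and}\qquad\|Z\|_2\le6Kb\eps/n .
\end{equation}
\end{lemma}

The next result takes the place of the whole empirical process argument. For $S\subseteq\{1,\dots,n\}$, let $\Delta^S$ be the matrix that agrees with $\Delta$ on $S\times S$ and is zero elsewhere.

\begin{proposition}\label{prop:bounded}
Suppose that \eqref{eq:spectral} holds. Let $M\ge b$, and let $D$ be an EDM with $D_{ij}\le M$ for all $i,j\in S$. Then
\[
\mu[(\Delta^S_{ij})^2]\le\hd^{\,2}+72M\sqrt r\,\eps\,\delta .
\]
In particular, $\delta\le\hd+72M\sqrt r\,\eps$ whenever $\|D\|_\infty\le M$.
\end{proposition}

This already suffices for an estimator whose entries are known to be $O(b)$. The model \eqref{eq:model}, however, may place some points far away. To see that the sample detects such points, we use the expansion of the sampling graph.

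\begin{lemma}\label{lem:cuts}
There is $\gamma>1$, depending only on $C_1$, such that with probability at least $1-1/n$,
\begin{equation}\label{eq:cuts}
\mu\big[\|v_i-v_j\|\big]\le\gamma\,\hmu\big[\|v_i-v_j\|\big]
\qquad\text{for all }d\ge1\text{ and }v_1,\dots,v_n\in\R^d .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:rsc}
Suppose that \eqref{eq:spectral} and \eqref{eq:cuts} hold. There is $C_2$, depending only on $C_1$, such that every EDM $D$ satisfies
\begin{equation}\label{eq:rsc}
\delta\le C_2\big(\hd+b\sqrt r\,\eps\big).
\end{equation}
\end{proposition}

A comparison of the objective values at $D^*$ and $\oD$ now gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following holds with probability at least $1-2/n$, simultaneously for all $\rho_1,\rho_2\ge0$, all $\tPi$ and all $\tau$. Problem \eqref{eq:model} has an optimal solution. Every optimal solution $D^*$, and indeed every EDM $D^*$ with $F_\tau(D^*)\le F_\tau(\oD)$, satisfies
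\begin{equation}\label{eq:general}
\frac{\|D^*-\oD\|^2}{|\Omega|}\le C\Big(b^2\,\frac{rn\log(2n)}m+rn^2\rho_1^2\alpha^2+(\eta^2-\tau)^2\Big),
\end{equation}
where $C$ depends only on $C_1,K_1,K_2$. In particular, if $\kappa>1$ and $\rho_1$ is given by \eqref{eq:rho}, then
\begin{equation}\label{eq:main}
\frac{\|D^*-\oD\|^2}{|\Omega|}\le C_4\big(\B+(\eta^2-\tau)^2\big),
\end{equation}
where $C_4$ depends only on $C_1,C_3,K_1,K_2$.
\end{theorem}

No lower bound on $\rho_1$ is required in \eqref{eq:general}, so plain least squares over the EDM cone is covered. So is any version of \eqref{eq:model} with further constraints that $\oD$ satisfies, such as $\|D\|_\infty\le b$.

\section{The Bias and the Choice of the Shift}\label{sec:bias}

For $\tau=\eta^2$, inequality \eqref{eq:main} is exactly the claimed bound \eqref{eq:claim}. This shift needs no new information, since $\eta$ already appears in \eqref{eq:rho}.

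For the original model, where $\tau=0$, inequality \eqref{eq:main} gives \eqref{eq:claim} whenever $\eta^4=O(\B)$. By \eqref{eq:Blower}, this includes all sample sizes
\[
m=O\big((b/\eta^2)^2\,rn\log(2n)\big).
\]
In particular, it includes the regime $m\asymp rn\log n$ emphasized by Ding and Qi, at every admissible noise level. The condition $\eta^4=O(\B)$ cannot be dropped, as the following result shows.

\begin{proposition}\label{prop:bias}
Suppose that \eqref{eq:spectral} holds. If $D$ is an optimal solution of \eqref{eq:model} with $\tau=0$, then
\[
\eta^2\le13\,\delta+(24+6K)\,b\eps+n\rho_1 .
\]
\end{proposition}

Under \eqref{eq:rho} we have $n\rho_1\le C_3\kappa b\eps$, and $b\eps\le\sqrt\B$ by \eqref{eq:Blower}. Hence, for fixed $\kappa$ and on the event \eqref{eq:spectral}, the bound \eqref{eq:claim} itself forces $\eta^4=O(\B)$.

For a concrete counterexample, let $n$ be even, and place half of the points at $0$ and half at $1$ on the line. Take $r=b=1$, $\eta=1/2$, standard Gaussian $\xi_l$, $\kappa=2$, $\rho_2=0$ and $m=\lceil n^{3/2}\rceil$. Then $\omega=1>\eta$ with probability at least $1-2^{-m}$, and $\B\to0$ as $n\to\infty$. Yet for large $n$, Proposition~\ref{prop:bias} gives $\delta\ge1/53$ with probability at least $1-1/n$.

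The discrepancy arises in Appendix~D of \citet{DQ14}. A tail bound is derived there for the average of the centered matrices $\xi_l^2X_l-\E X_l$, where $X_l=\frac12(e_{i_l}e_{j_l}^T+e_{j_l}e_{i_l}^T)$. It is then used for the average of the matrices $\xi_l^2X_l$. The omitted mean has spectral norm $1/n$, whereas the bound is of order $\eps/n$.

\section{Conclusions}\label{sec:conclusions}

The rate $rn\log(n)/m$ in distance learning comes from two features of an EDM: its trace is zero, and its quadratic form is nonpositive on a hyperplane. For a bounded estimator, they reduce the analysis to the spectral norms of two random matrices. Expansion of the sampling graph extends the result to the whole EDM cone. The bound of Ding and Qi holds for their model precisely when it is at least of the order of the squared bias $\eta^4$, and it holds for all admissible sample sizes once the bias is subtracted. We have made no attempt to optimize the constants.

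\appendix

\section{Proof of Lemma \ref{lem:edm}}\label{app:edm}

Let $H\in\Sn$ have zero trace, and suppose that $x^THx\le0$ on a subspace of codimension at most $k$. Then $H$ has at most $k$ positive eigenvalues, and their sum is $\|H\|_*/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:count}
\|H\|_*\le2\sqrt k\,\|H\| .
\end{equation}

(a) Let $\overline p_1,\dots,\overline p_n\in\R^r$ realize $\oD$. By \eqref{eq:negtype}, we have $x^T(D-\oD)x\le0$ whenever $\one^Tx=0$ and $\sum_ix_i\overline p_i=0$. Apply \eqref{eq:count} with $k=r+1$.

(b) By the spectral decomposition of $A$ and the triangle inequality, we may assume that $A=uu^T$ with $\|u\|=1$. The matrix $D\circ uu^T$ has zero diagonal. If $u^Tx=0$, then \eqref{eq:negtype} gives $x^T(D\circ uu^T)x=(u\circ x)^TD(u\circ x)\le0$. So \eqref{eq:count} with $k=1$ yields $\|D\circ uu^T\|_*\le2\|D\circ uu^T\|\le2\|D\|_\infty$. \qed

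\section{Proof of Lemma \ref{lem:spectral}}\label{app:spectral}

We use the matrix Bernstein inequality \citep[Theorem~6.2, applied with both signs]{Tropp12}. It states that if $Y_1,\dots,Y_m\in\Sn$ are independent, have mean zero, and satisfy $\E(\pm Y_l)^p\preceq\frac{p!}2a^{p-2}vI$ for all integers $p\ge2$, then
\[
\Prob\Big(\Big\|\frac1m\sum_lY_l\Big\|_2\ge t\Big)\le2n\exp\Big(-\frac{mt^2/2}{v+at}\Big)\qquad(t>0).
\]
For $v=2a^2/n$ and $t=6a\eps/n$, the right-hand side is $2n\exp\big(-\frac{18}{2+6\eps}\log(2n)\big)\le\frac1{2n}$. It therefore suffices to check the moment condition with this $v$, taking $a=1$ for $W$ and $a=Kb$ for $Z$. Note that $\E Q_l\preceq\frac2nI$, because $\E Q_l$ has nonnegative entries and row sums $2/n$.

For $Y_l=Q_l-\E Q_l$ we have $\|Y_l\|_2\le1$, so $\E(\pm Y_l)^p\preceq\E Y_l^2\preceq\E Q_l\preceq\frac2nI$.

For $Y_l=w_lQ_l$ we use $|w_l|\le2b(1+\xi_l^2)$. Integrating the tail bound gives $\E\xi_l^{2p}\le K_1K_2^p\,p!$. Since $Q_l^p=Q_l$ is independent of $\xi_l$,
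\[
\E(\pm Y_l)^p\preceq\tfrac12(4b)^p\big(1+K_1K_2^p\,p!\big)\,\E Q_l\preceq\frac{p!}2(Kb)^p\,\frac2nI .
\]
This is the required condition. \qed

\section{Proof of Proposition \ref{prop:bounded}}\label{app:bounded}

The restrictions of $D$ and $\oD$ to $S\times S$ are EDMs with entries at most $M$. Applying Lemma~\ref{lem:edm}(b) to each of them, and then \eqref{eq:cone}, we get
\[
\|\Delta^S\circ\Delta^S\|_*\le4M\|\Delta^S\|_*\le4M\|\Delta\|_*\le12M\sqrt r\,n\delta .
\]
By \eqref{eq:WZ} and \eqref{eq:spectral},
\[
\mu[(\Delta^S_{ij})^2]=\hmu[(\Delta^S_{ij})^2]-\langle W,\Delta^S\circ\Delta^S\rangle\le\hd^{\,2}+72M\sqrt r\,\eps\,\delta .
\]
For the last assertion, take $S=\{1,\dots,n\}$ and solve the quadratic inequality in $\delta$. \qed

\section{Proof of Lemma \ref{lem:cuts}}\label{app:cuts}

Choose $\gamma>1$ with $1-(1+\log\gamma)/\gamma\ge1/C_1$. Fix a set of $k$ indices, where $1\le k\le n/2$. The number $N$ of sampled pairs with exactly one index in the set is binomial with parameters $m$ and $q=k(n-k)/|\Omega|$. By Markov's inequality,
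\[
\Prob(N\le mq/\gamma)\le\gamma^{mq/\gamma}\,\E\gamma^{-N}
\le\exp\Big(-mq\Big(1-\frac{1+\log\gamma}\gamma\Big)\Big)\le(2n)^{-nq}.
\]
Here $nq=k+1+(k-1)(n-2k-1)/(n-1)$. This is at least $k+1$ if $n>2k$, and at least $k+\frac12$ if $n=2k$. In both cases the probability is at most $2k(2n)^{-k-1}$. Its sum over all the sets is at most
\[
\sum_{k\ge1}\frac{n^k}{k!}\,2k\,(2n)^{-k-1}=\frac{\exp(1/2)}{2n}<\frac1n .
\]
Outside this exceptional event, \eqref{eq:cuts} holds for all $v_1,\dots,v_n\in\{0,1\}$. It extends to real $v_i$ by applying it to the indicators of $v_i>t$ and integrating over $t\in\R$. It then extends to $v_i\in\R^d$ by applying it to $u^Tv_i$ and averaging over unit vectors $u$. \qed

\section{Proof of Proposition \ref{prop:rsc}}\label{app:rsc}

Let $p_1,\dots,p_n$ realize $D$. Put $T:=2^{20}\gamma$ and $R:=T(b+\hd)^{1/2}$. By \eqref{eq:cuts} and Jensen's inequality,
\[
\mu\big[\|p_i-p_j\|\big]\le\gamma\,\hmu[D_{ij}]^{1/2}\le\gamma(b+\hd)^{1/2}\le R/4 .
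\]
So there is an index $k$ for which the distances $s_i:=\|p_i-p_k\|$ have mean at most $R/4$. Call $j$ \emph{central} if $s_j\le R/2$. At least $n/2$ indices are central. Define
\[
S:=\{i:s_i\le2R\},\qquad f_i:=\max\{s_i^4-R^4,0\},\qquad
g_i:=\begin{cases}s_i^4&\text{if }s_i>R,\\0&\text{otherwise,}\end{cases}
\]
and let $\overline f$ and $\overline g$ be the means of the $f_i$ and of the $g_i$.

\medskip\noindent\textbf{Pairs inside $S$.}
On $S\times S$, both $D_{ij}$ and $|\Delta_{ij}|$ are at most $M:=16T^2(b+\hd)$. Hence $\mu[(\Delta^S_{ij})^2]\le M\delta$. Together with Proposition~\ref{prop:bounded}, this gives
\begin{equation}\label{eq:inside}
\mu[(\Delta^S_{ij})^2]\le\hd^{\,2}+M\min\{1,72\sqrt r\,\eps\}\,\delta
\le\hd^{\,2}+16T^2\big(\hd+72b\sqrt r\,\eps\big)\delta .
\end{equation}

\medskip\noindent\textbf{The remaining pairs.}
If $s_i\ge s_j$ and $i\notin S$, then $|\Delta_{ij}|\le4s_i^2$, so $\Delta_{ij}^2\le32f_i$. Also $\overline f\le\mu[|f_i-f_j|]$, because $f$ vanishes at the central indices. By \eqref{eq:cuts},
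\begin{equation}\label{eq:outside}
\delta^2-\mu[(\Delta^S_{ij})^2]\le32\,\mu[f_i+f_j]=64\overline f\le64\gamma\,\hmu\big[|f_i-f_j|\big].
\end{equation}

We claim that every pair satisfies
\begin{equation}\label{eq:pointwise}
|f_i-f_j|\le\frac8T(g_i+g_j)+2T^3\Delta_{ij}^2 .
\end{equation}
We may assume that $s_i\ge s_j$ and $s_i>R$. Then $|f_i-f_j|\le s_i^4-s_j^4\le4s_i^3\sqrt{D_{ij}}$. If $\sqrt{D_{ij}}\le2s_i/T$, this is at most $8g_i/T$. Otherwise it is at most $T^3D_{ij}^2/2$. In that case $D_{ij}>4R^2/T^2\ge4b$, so $D_{ij}\le2\Delta_{ij}$. This proves \eqref{eq:pointwise}.

If $s_i>R$ and $j$ is central, then $\Delta_{ij}\ge s_i^2/4-b\ge s_i^2/8$. Squaring and summing over these pairs gives $\overline g\le64\delta^2$. The diagonal entries of $\E Q_1$ equal $1/n$, so \eqref{eq:spectral} yields
\[
\hmu[g_i+g_j]=2\langle\E Q_1+W,\Diag(g)\rangle\le14\,\overline g\le896\,\delta^2 .
\]
Substituting into \eqref{eq:pointwise} and \eqref{eq:outside}, and recalling that $T=2^{20}\gamma$, we obtain
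\[
\delta^2-\mu[(\Delta^S_{ij})^2]\le64\gamma\Big(\frac{8\cdot896}T\,\delta^2+2T^3\hd^{\,2}\Big)\le\frac12\delta^2+T^4\hd^{\,2}.
\]

Adding \eqref{eq:inside} gives $\frac12\delta^2\le(1+T^4)\hd^{\,2}+16T^2(\hd+72b\sqrt r\,\eps)\delta$. This quadratic inequality in $\delta$ implies \eqref{eq:rsc}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemmas \ref{lem:spectral} and \ref{lem:cuts}, both \eqref{eq:spectral} and \eqref{eq:cuts} hold with probability at least $1-2/n$. We work on this event, which does not involve the model parameters. Put $\beta:=\eta^2-\tau$ and $\Lambda:=\sqrt r\,(b\eps+n\rho_1\alpha)+|\beta|$. By \eqref{eq:split} and \eqref{eq:WZ}, every EDM $D$ satisfies
\[
F_\tau(D)-F_\tau(\oD)=\tfrac12\hd^{\,2}-\beta\,\hmu[\Delta_{ij}]-\langle Z,\Delta\rangle+\rho_1\langle I-\rho_2\tPi,-J\Delta J\rangle .
\]
We have $|\beta\,\hmu[\Delta_{ij}]|\le\frac14\hd^{\,2}+\beta^2$. By \eqref{eq:cone} and \eqref{eq:spectral}, we have $|\langle Z,\Delta\rangle|\le18Kb\sqrt r\,\eps\,\delta$. Since $\langle I-\oPi,-J\Delta J\rangle=\langle I-\oPi,-JDJ\rangle\ge0$, we also have
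\[
\langle I-\rho_2\tPi,-J\Delta J\rangle\ge\langle\oPi-\rho_2\tPi,-J\Delta J\rangle\ge-\sqrt{2r}\,\alpha\,n\delta .
\]
Finally, \eqref{eq:rsc} gives $\hd^{\,2}\ge\delta^2/(2C_2^2)-\Lambda^2$. Altogether,
\[
F_\tau(D)-F_\tau(\oD)\ge\frac{\delta^2}{8C_2^2}-18K\Lambda\delta-2\Lambda^2 .
\]
Hence $F_\tau(D)\le F_\tau(\oD)$ forces $\delta\le C'\Lambda$, where $C'$ depends only on $C_2$ and $K$. This proves \eqref{eq:general}. It also shows that the EDMs with $F_\tau(D)\le F_\tau(\oD)$ form a nonempty compact set, so the minimum is attained. Under \eqref{eq:rho} we have $rn^2\rho_1^2\alpha^2=C_3^2\kappa^2\alpha^2\eta^2\omega^2r\eps^2$, and \eqref{eq:main} follows from \eqref{eq:Blower}. \qed

\section{Proof of Proposition \ref{prop:bias}}

The matrix $D_0:=\one\one^T-I$ is an EDM with $-JD_0J=J$. So $D+tD_0$ is feasible for $t\ge0$, and the derivative of $F_0(D+tD_0)$ at $t=0$ is nonnegative. By \eqref{eq:split}, this reads
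\[
\eta^2\le\hmu[\Delta_{ij}]-\Tr Z+\rho_1\langle I-\rho_2\tPi,J\rangle .
\]
The last term is at most $n\rho_1$, and $|\Tr Z|\le n\|Z\|_2\le6Kb\eps$. Lemma~\ref{lem:edm}(a), with the zero matrix as the second EDM, gives $\|\Delta\|_*\le2\|D\|+2\|\oD\|\le2n\delta+4nb$. By \eqref{eq:WZ} and \eqref{eq:spectral},
\[
\hmu[\Delta_{ij}]\le\delta+\|W\|_2\|\Delta\|_*\le13\,\delta+24\,b\eps .
\]
Adding the three estimates proves the proposition. \qed

\end{document}
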